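\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Definition,sibling=theorem,style=definition]{definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\comp}{\mathrm{c}}

\title{A Short Analysis of Double-Greedy\\ for Incremental--Decremental Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disser, Klimm, Lutz, and Strubberg proved that their double-greedy algorithm for
incremental--decremental maximization is
$\frac1\gamma\bigl(1+c\frac{\e^c}{\e^c-1}\bigr)$-competitive for monotone functions of
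curvature~$c$ and generic submodularity ratio~$\gamma$. We give a short, self-contained proof.
The elements shared by the computed solution and the optimum, which require a long induction in
the original analysis, are paid for by the second summand of the objective. What remains is the
textbook greedy recurrence. The same argument gives the ratio
$\frac1\gamma+\frac{c}{1-\e^{-c\gamma}}$, which is smaller whenever $\gamma<1$ and is tight for
the algorithm.
\end{abstract}

\section{Introduction}

Incremental--decremental maximization, introduced by Disser et al.~\cite{DKLS}, models an
infrastructure that has to stay useful while its parts are converted, one by one, to a new
technology. The parts form a set $E$ of size $n$. Two monotone functions
$g,h\colon 2^E\to\R_{\ge0}$ give the utility of a set of parts under the old and the new
technology. Once the set $S$ has been converted, the total utility is
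\[
  f(S)\coloneqq h(S)+g(S^\comp),\qquad\text{where } S^\comp\coloneqq E\setminus S .
\]
A solution is an order $(e_1,\dots,e_n)$ of $E$, and we write
$S_k\coloneqq\{e_1,\dots,e_k\}$. The order is \emph{$\rho$-competitive} if
$f(S)\le\rho f(S_k)$ for all $k\in\{1,\dots,n\}$ and all $S\subseteq E$ with $|S|=k$. An
algorithm is $\rho$-competitive if all orders that it returns are.

The main theorem of Disser et al.~\cite[Theorem~1]{DKLS} concerns the \emph{double-greedy
algorithm}, which fills the order greedily from both ends. It states that this algorithm is
$\frac1\gamma\bigl(1+c\frac{\e^c}{\e^c-1}\bigr)$-competitive if $g$ and $h$ have curvature
$c\in(0,1]$ and generic submodularity ratio $\gamma\in(0,1]$. The algorithm and the two
parameters are defined in Section~\ref{sec:alg}.

\subsection{Our Results}

We give a simpler proof of this theorem, and obtain it in a stronger form.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
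Let $c,\gamma\in(0,1]$, and let $g,h\colon2^E\to\R_{\ge0}$ be monotone with curvature at
most~$c$ and generic submodularity ratio at least~$\gamma$. Then, however ties are broken, the
double-greedy algorithm is $\rho$-competitive for
\[
  \rho\coloneqq\frac1\gamma+\frac{c}{1-\e^{-c\gamma}}
  \;\le\;\frac1\gamma\Bigl(1+c\,\frac{\e^c}{\e^c-1}\Bigr).
\]
\end{restatable}

The original proof bounds $h(S)$ and $g(S^\comp)$ separately by multiples of $f(S_k)$. Most of
the work goes into the bound on $h(S)$~\cite[Lemma~12]{DKLS}, because the greedy recurrence
changes whenever the algorithm picks an element of $S$. This is handled by an induction on a
weighted combination of two gaps, with weights that depend on how much of $S$ is still missing.

Our observation is that this difficulty need not be solved. An element of $S_k\cap S$ does not
lie in $S^\comp$, so its gain is not needed to bound $g(S^\comp)$. We can therefore afford to
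keep the gains of these elements as an additive error in the bound on $h(S)$, and with this
error allowed, the recurrence is the same in every step.

The inequality in Theorem~\ref{thm:main} is strict for $\gamma<1$, and
Appendix~\ref{app:tight} shows that $\rho$ is the exact competitive ratio of the algorithm.
This answers the question in~\cite{DKLS} whether the original bound is tight. The appendix is
not used in the proof of Theorem~\ref{thm:main}.

\subsection{Related Work}

The geometric recurrence for the greedy algorithm is due to Nemhauser et al.~\cite{NWF}.
Conforti and Cornu\'ejols~\cite{CC} obtained the ratio $c/(1-\e^{-c})$ for one submodular
function of curvature~$c$, and Bian et al.~\cite{BBKT} extended it to $c/(1-\e^{-c\gamma})$.
Both analyses treat the overlap of the greedy set and the optimum through a family of linear
programs. Neagu et al.~\cite{NPA} recently derived such bounds from a short recurrence for runs
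that avoid the optimum, with a separate induction for all other runs. Chen and
Kuhnle~\cite{CK} obtain a plain recurrence after rounding the curvature up to at least~$1$, and
refer to~\cite{CC} for smaller values.

We use none of these results, but we borrow several ideas. Estimating $h(S\cup S_i)$ from both
sides, as in Lemma~\ref{lem:h}, goes back to~\cite{CC}; see also \cite[Lemma~1]{BBKT} and
\cite[Lemma~11]{DKLS}. The symmetry in Proposition~\ref{prop:sym} and the accounting by gains
are from~\cite{DKLS}, and Lemma~\ref{lem:g} is the estimate of $g(S^\comp)$ given there,
carried out without the elements of $S_k\cap S$. The new step is to use this saving in place of
the analysis of the overlap. We know of no earlier proof of the theorem other than the one
in~\cite{DKLS}.

\section{The Double-Greedy Algorithm}\label{sec:alg}

For a set function $u$, write $u(e\mid X)\coloneqq u(X\cup\{e\})-u(X)$. The algorithm
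of~\cite{DKLS} maintains a prefix $H$ and a suffix $G$, both initially empty, and repeats the
following steps until all elements are placed.
\begin{enumerate}
\item Choose $e\notin H\cup G$ that maximizes $\max\{h(e\mid H),\,g(e\mid G)\}$. We call this
      maximum the \emph{gain} of $e$ and denote it by $\varphi(e)$.
\item If the gain is attained by $h$, put $e$ in the first free position and add it to $H$. If
      it is attained by $g$, put $e$ in the last free position and add it to $G$. If it is
      attained by both, do either one.
\end{enumerate}
All ties may be broken arbitrarily, which covers both variants considered in~\cite{DKLS}. Let
$\ell$ be the final size of $H$. By symmetry, only cardinalities up to $\ell$ need attention.

\begin{proposition}\label{prop:sym}
Let $\rho\ge1$ and let $\mathcal C$ be a class of monotone functions. Suppose that every run on
functions $g,h\in\mathcal C$ satisfies $f(S)\le\rho f(S_k)$ whenever $1\le|S|=k\le\ell$. Then
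the algorithm is $\rho$-competitive for all $g,h\in\mathcal C$.
\end{proposition}

\begin{proof}
The case $k=n$ is trivial, so let $\ell<|S|=k<n$. If $g$ and $h$ are exchanged, the mirrored
choices form a valid run, which returns the reversed order and has a final prefix of size
$n-\ell$. Its first $n-k$ elements form $S_k^\comp$, and its objective is $f'(X)=f(X^\comp)$.
Hence $f(S)=f'(S^\comp)\le\rho f'(S_k^\comp)=\rho f(S_k)$.
\end{proof}

We may assume $g(\emptyset)=h(\emptyset)=0$: subtracting these constants does not affect the
run, and adding them back preserves $f(S)\le\rho f(S_k)$ for $\rho\ge1$. Write
$\varphi(X)\coloneqq\sum_{e\in X}\varphi(e)$. Gains are non-negative, and they telescope along
the prefix and along the suffix. For $0\le k\le\ell$, the suffix $G$ is contained in
$S_k^\comp$ at all times, so that
\begin{equation}\label{eq:gains}
  \varphi(S_k)=h(S_k)\qquad\text{and}\qquad\varphi(G)=g(G)\le g(S_k^\comp).
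\end{equation}

\subsection{Bounded Generic Submodularity Ratio and Curvature}

The two parameters limit how far a marginal value can rise and fall as the base set grows.

\begin{definition}[Gong et al.~\cite{Gong}, Bian et al.~\cite{BBKT}]
A monotone function $u\colon2^E\to\R_{\ge0}$ has \emph{generic submodularity ratio} at least
$\gamma$ if it satisfies~\eqref{eq:ratio}, and \emph{curvature} at most $c$ if it
satisfies~\eqref{eq:curv}, for all $X\subseteq Y\subseteq E$ and $e\in E\setminus Y$:
\begin{align}
  u(e\mid Y)&\le\gamma^{-1}\,u(e\mid X),\label{eq:ratio}\\
  u(e\mid Y)&\ge(1-c)\,u(e\mid X).\label{eq:curv}
\end{align}
\end{definition}

For the two lemmas, let $g$ and $h$ be as in Theorem~\ref{thm:main}, fix a run and a set $S$
with $1\le|S|=k\le\ell$, and put
\[
  \beta\coloneqq\frac{c}{1-\e^{-c\gamma}} .
\]
The bound on $g(S^\comp)$ spends only the gains of $S_k\setminus S$.

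\begin{lemma}\label{lem:g}
We have $g(S^\comp)\le g(S_k^\comp)+\gamma^{-1}\varphi(S_k\setminus S)$.
\end{lemma}

\begin{proof}
Add the elements of $S_k\setminus S$ to $S_k^\comp$ one at a time. The result contains
$S^\comp$. When such an element $e$ was placed, the current suffix $G\subseteq S_k^\comp$
satisfied $g(e\mid G)\le\varphi(e)$. By~\eqref{eq:ratio}, adding $e$ therefore increases $g$ by
at most $\gamma^{-1}\varphi(e)$.
\end{proof}

The gains of $S_k\cap S$ are thus left over for the bound on $h(S)$.

\begin{lemma}\label{lem:h}
We have $h(S)\le\beta\,h(S_k)+\varphi(S_k\cap S)+\gamma^{-1}g(S_k^\comp)$.
\end{lemma}

\begin{proof}
Let $D\coloneqq h(S)-\varphi(S_k\cap S)-\gamma^{-1}g(S_k^\comp)$. We have to show
$D\le\beta\,h(S_k)$, and may assume $D>0$. For $0\le i<k$, we estimate $h(S\cup S_i)$ from both
sides.

First, add the elements of $S_i\setminus S$ to $S$ by increasing index. Each such $e_j$ joins a
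superset of $S_{j-1}$, so by~\eqref{eq:curv} it contributes at least
$(1-c)\,h(e_j\mid S_{j-1})=(1-c)\varphi(e_j)$. With~\eqref{eq:gains}, this gives
\begin{equation}\label{eq:below}
  h(S\cup S_i)\ge h(S)+(1-c)\varphi(S_i\setminus S)
  \ge h(S)+(1-c)\,h(S_i)-\varphi(S_k\cap S).
\end{equation}

Second, add the at most $k$ elements of $S\setminus S_i$ to $S_i$. Just before $e_{i+1}$ is
placed, the prefix is $S_i$, so each such element $e$ is either unplaced or in the current
suffix $G$. In the first case, $h(e\mid S_i)\le\varphi(e_{i+1})$ by the greedy choice. In the
second case, $h(e\mid S_j)\le\varphi(e)$, where $S_j\subseteq S_i$ was the prefix when $e$ was
placed. By~\eqref{eq:ratio}, the elements of the first kind contribute at most
$\gamma^{-1}k\,\varphi(e_{i+1})$ in total, and those of the second kind at most
$\gamma^{-1}\varphi(G)$. With~\eqref{eq:gains}, this gives
\begin{equation}\label{eq:above}
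  h(S\cup S_i)\le h(S_i)+\gamma^{-1}k\,\varphi(e_{i+1})+\gamma^{-1}g(S_k^\comp).
\end{equation}

Together, \eqref{eq:below} and \eqref{eq:above} say that the gap $d_i\coloneqq D-c\,h(S_i)$ is
at most $\gamma^{-1}k\,\varphi(e_{i+1})$. Hence
\[
  d_{i+1}=d_i-c\,\varphi(e_{i+1})\le\Bigl(1-\frac{c\gamma}{k}\Bigr)d_i .
\]
As $d_0=D>0$ and $0\le1-c\gamma/k\le\e^{-c\gamma/k}$, we obtain
$D-c\,h(S_k)=d_k\le\e^{-c\gamma}D$, that is, $D\le\beta\,h(S_k)$.
\end{proof}

The theorem follows by adding the two bounds.

\mainthm*

\begin{proof}
By Proposition~\ref{prop:sym}, it is enough to consider $1\le|S|=k\le\ell$. By~\eqref{eq:gains},
we have $\varphi(S_k\cap S)+\gamma^{-1}\varphi(S_k\setminus S)\le\gamma^{-1}h(S_k)$. Moreover,
$1-\e^{-c\gamma}\le c\gamma$ gives $\beta\ge\gamma^{-1}\ge1$. Lemmas~\ref{lem:g}
and~\ref{lem:h} thus yield
\[
  f(S)=h(S)+g(S^\comp)
  \le(\gamma^{-1}+\beta)\,h(S_k)+(\gamma^{-1}+1)\,g(S_k^\comp)
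  \le\rho f(S_k).
\]
Finally, $t\mapsto1-\e^{-ct}$ is strictly concave and vanishes at $0$. Therefore
$1-\e^{-c\gamma}\ge\gamma(1-\e^{-c})$, strictly for $\gamma<1$, which gives the stated upper
bound on $\rho$.
\end{proof}

\section{Discussion}

The proof relies on the objective having two summands. For $g\equiv0$, Lemma~\ref{lem:h} still
contains the term $\varphi(S_k\cap S)$, so it does not reprove the greedy guarantees
of~\cite{CC,BBKT} or Lemma~12 of~\cite{DKLS}. It shows that the double-greedy algorithm can be
analyzed exactly without them.

Two consequences come at no further cost. First, $\gamma^{-1}<\beta$ implies $\rho<2\beta$. For
all $c$ and $\gamma$, the deterministic guarantee is thus below the bound $2\beta$ that
\cite[Table~1]{DKLS} lists for a randomized algorithm.

Second, Disser et al.\ ask whether more can be said when $g$ and $h$ have different parameters
$(c_g,\gamma_g)$ and $(c_h,\gamma_h)$. Let $\beta_g$ and $\beta_h$ be the corresponding values
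of $\beta$. Lemma~\ref{lem:g} uses only $\gamma_g$, and Lemma~\ref{lem:h} uses only $c_h$ and
$\gamma_h$. Since $1+\gamma_h^{-1}\le\gamma_g^{-1}+\beta_h$, their sum gives the ratio
$\gamma_g^{-1}+\beta_h$ for $k\le\ell$. Applying this also to the mirrored run shows that the
algorithm is $\max\{\gamma_g^{-1}+\beta_h,\ \gamma_h^{-1}+\beta_g\}$-competitive.

We do not determine the best ratio achievable by an arbitrary algorithm. For one monotone
submodular function, Bienkowski et al.~\cite{BBBCDL} recently showed that there are orders with
a better guarantee than the greedy one. It is natural to ask whether their approach can beat
$1+\frac{\e}{\e-1}$ for two functions.

\appendix
\section{A Matching Lower Bound for the Double-Greedy Algorithm}\label{app:tight}

The function $h$ below is a variant of the tight example of Bian et
al.~\cite[Section~3.3]{BBKT}. Letting the singleton values of $g$ equal the greedy gains of $h$
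is the idea used in \cite[Appendix~A.2]{DKLS} for $c=\gamma=1$.

\begin{proposition}
For all $c,\gamma\in(0,1]$, the ratio $\rho=\gamma^{-1}+\beta$ in Theorem~\ref{thm:main} cannot
be replaced by a smaller number. This holds for every tie-breaking rule, and even if $g$ and
$h$ have curvature exactly $c$ and generic submodularity ratio exactly $\gamma$.
\end{proposition}

\begin{proof}
Let $k\ge2$ and $q\coloneqq1-c\gamma/k$. Let $E$ be the disjoint union of a set $A$ of size $k$
and $B=\{b_1,\dots,b_k\}$, and write $B_i\coloneqq\{b_1,\dots,b_i\}$. Define additive weights by
$w(b_i)\coloneqq\frac\gamma kq^{i-1}$ and $w(a)\coloneqq0$ for $a\in A$. Then $w(E)\le1$ and
$1-c\,w(B_i)=q^i$. Let $m(X)$ be the largest weight in $X$, with $m(\emptyset)\coloneqq0$, and
let $p(X)\coloneqq\frac1k\max\{0,\,|X\cap A|-1+\gamma\}\in[0,1]$. Set
\[
  h(X)\coloneqq w(X)+p(X)-c\,w(X)\,p(X),\qquad
  g(X)\coloneqq\gamma^{-1}w(X)-(\gamma^{-1}-1)\,m(X).
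\]
For $a\in A\setminus X$, $b\in B\setminus X$, and $e\in E\setminus X$, the marginal values are
\begin{align*}
  h(a\mid X)&=p(a\mid X)\,\bigl[1-c\,w(X)\bigr],\\
  h(b\mid X)&=w(b)\,\bigl[1-c\,p(X)\bigr],\\
  g(e\mid X)&=w(e)+(\gamma^{-1}-1)\min\{w(e),m(X)\}.
\end{align*}
As $X$ grows, both square brackets are non-increasing and stay in $[1-c,1]$. The factor
$p(a\mid X)\in\{\gamma/k,1/k\}$ is non-decreasing, and so is
$g(e\mid X)\in[w(e),\gamma^{-1}w(e)]$. Hence $g$ and $h$ are monotone and satisfy
\eqref{eq:ratio} and~\eqref{eq:curv}.

Suppose that $H=B_{i-1}$ and $G=\emptyset$. Then $h(a\mid H)=w(b_i)$ and $g(a\mid G)=0$ for
$a\in A$, while $h(b_j\mid H)=g(b_j\mid G)=w(b_j)\le w(b_i)$ for $j\ge i$. The algorithm may
thus append $b_i$ to the prefix, so some run has $S_k=B$. We have
\[
  f(B)=w(B)=\frac{1-q^k}{c}\qquad\text{and}\qquad
  f(A)=1-\frac{2(1-\gamma)}{k}+\gamma^{-1}w(B).
\]
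As $k\to\infty$, we get $w(B)\to1/\beta$ and hence $f(A)/f(B)\to\beta+\gamma^{-1}$.

To force these choices, multiply $p$ and $g$ by $1-\varepsilon$. This preserves
\eqref{eq:ratio} and~\eqref{eq:curv} and makes each of the first $k$ choices unique. To attain
the parameters exactly, add two disjoint pairs $P_1,P_2$ of new elements, and add
$\varepsilon u_1(X\cap P_1)+\varepsilon u_2(X\cap P_2)$ to both functions. Here $u_1$ and $u_2$
are $0$ on the empty set and $1$ on singletons, $u_1(P_1)=2-c$, and $u_2(P_2)=1+\gamma^{-1}$.
For $0<\varepsilon<w(b_k)$, the first $k$ iterations are unchanged, and the effect of both
modifications on $f(A)/f(B)$ vanishes as $\varepsilon\to0$.
\end{proof}

\end{document}
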